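# Unbiased gradient estimation for Bayesian experimental designs under optimal moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which moment conditions allow the gradient of the expected information gain to be estimated without bias, with finite variance and with finite expected cost. The multilevel Monte Carlo estimator of Goda, Hironaka, Kitade and Foster has these properties if the score is bounded and the importance weights have a moment of order $u>2$. For importance distributions determined by the data, we construct an estimator that needs only $u=3/2$. For unbounded scores with integrability exponent $p$, it needs $u\ge 3/2+1/(2(p-1))$. This condition cannot be weakened for any algorithm, even if only forward model evaluations are counted and samples may be reused freely. Below the threshold we find the optimal complexity exponent. We also raise the variance decay rate of the original estimator from $\min(u,4)/2$ to $\min(u-1,2)$. Our conditions hold automatically for a broad class of Gaussian noise models, including a standard pharmacokinetic model.

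## 1. Introduction

This paper concerns stochastic gradients for Bayesian experimental design. Let $\theta\in\Theta\subseteq\mathbb R^s$ have prior density $\pi_0>0$. An experiment with design $\xi$, taken from an open set $\mathcal X\subset\mathbb R^d$, produces the observation
$$Y=f_\xi(x)\in\mathbb R^t,\qquad x=(\theta,\epsilon),$$
where the noise $\epsilon$ is independent of $\theta$ and its law does not involve $\xi$. The likelihood $\rho(y\mid\theta,\xi)$ is positive and can be evaluated at unit cost. The marginal likelihood $\rho(y\mid\xi)$ is not available. Designs are compared through the expected information gain [13]
$$U(\xi)=\mathbb E\left[\log\rho(Y\mid\theta,\xi)-\log\rho(Y\mid\xi)\right].$$

To maximize $U$ by stochastic approximation, one wants an unbiased estimator of $\nabla_\xi U$ with finite variance and finite expected cost. Goda, Hironaka, Kitade and Foster [8] obtained one from randomized multilevel Monte Carlo (MLMC) [7, 17]. For an importance density $q>0$ on $\Theta$, define the score, the weight and its moments by
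$$S(x;\theta')=\nabla_\xi\log\rho(f_\xi(x)\mid\theta',\xi),\qquad W(\theta')=\frac{\rho(Y\mid\theta',\xi)\pi_0(\theta')}{\rho(Y\mid\xi)q(\theta')},\qquad A_u=\mathbb E_x\mathbb E_{\theta'\sim q}\left[W(\theta')^u\right].$$
Their main result [8, Theorem 3.1] assumes that $S$ is bounded and that $A_u<\infty$ for some $u>2$. It states that the correction on level $\ell$ has mean square $O(2^{-\beta\ell})$ with $\beta=\min(u,4)/2>1$, which makes both variance and cost finite.

These assumptions are restrictive. With $q=\pi_0$, both fail for $Y=\xi\theta+\epsilon$ with an exponential prior and Gaussian noise (Section 4.1). For a pharmacokinetic (PK) model, a rate $\beta\approx0.80$ was measured in [8] at the initial design, and the case $\beta\le1$ was left open.

We prove three results.

1. Under exactly the assumptions of [8], the rate is at least $\beta=\min(u-1,2)$, and this is sharp for $u\le3$ (Theorem 3.1).
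2. A new estimator has finite variance and cost for $u\ge3/2$ if the score is bounded, and for $u\ge3/2+1/(2(p-1))$ if it has integrability exponent $p$ (Theorem 3.2). Here $q$ must depend on $x$ only through $Y$, and we must be able to sample $\epsilon$ given $(\theta,Y)$.
3. No algorithm achieves this outside that range (Theorem 3.5).

Several related results have appeared since [8]. Ao and Li [2] write the gradient as a posterior expectation and estimate it by Markov chain Monte Carlo or by the sample reuse of [12]. Phillips, Kerrigan and Rainforth [16] learn the marginal score. These methods are biased at finite cost. Unbiased versions of self-normalized importance sampling, also for unbounded integrands, are analyzed by Shi and Cornish [18] and by Deligiannidis, Jacob, Khribch and Wang [4]. They treat each posterior expectation separately, and the underlying asymptotic variance is in general infinite when the weights have no second moment. Likewise, Block and Shetty [3] show that a weight moment of order below two does not allow a normalizing constant to be estimated from proposal samples at the Monte Carlo rate. To our knowledge, no published estimator of $\nabla_\xi U$ covers $u<2$.

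Our construction has several known ingredients. The simulated $\theta$ is an exact posterior sample given $Y$, a fact exploited in [6, 9]. We draw a level below its weight as in slice sampling [15], run rejection sampling with an envelope that need not dominate [19], and stop by Russian roulette [14, 17]. The key identity, Lemma B.1, is a two-sample form of the length-preserving hazard rate transform of Efron and Johnstone [5]. The lower bound uses moment matching, as in [20], and infinitely many scales in one model, as in [1].

Section 2 gives the gradient formula and our conditions. Section 3 states the three theorems, and Section 4 verifies the conditions in examples. Section 5 concludes. The theorems are proved in the appendices.

## 2. Gradient of the expected information gain

### 2.1. Gradient formula

Given $x$, let $\theta'$ be drawn from the posterior of $\theta$ given $Y=f_\xi(x)$. Then $\theta$ and $\theta'$ are i.i.d. given $Y$. The gradient formula of [8], in the form used in [2], reads
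$$\nabla_\xi U(\xi)=\mathbb E\left[S(x;\theta)-S(x;\theta')\right].\tag{2.1}$$
We assume throughout that $U(\xi)<\infty$ and that (2.1) holds with an integrable integrand. The following criterion covers all our examples. We write $\|\cdot\|$ for the Euclidean norm.

**Proposition 2.1.** *Suppose that $U(\xi)<\infty$ and that the following hold for all designs in a ball around $\xi$.*

1. *The function $\rho(f_\xi(x)\mid\theta',\xi)$ is continuously differentiable in the design. For each $x$, its gradient is dominated by a $\pi_0$-integrable function of $\theta'$.*
2. *The quantity $\mathbb E\|S(x;\theta)-S(x;\theta')\|^2$ is bounded.*

*Then (2.1) holds.*

*Proof.* By item 1, the function $\iota_\xi=\log\rho(f_\xi(x)\mid\theta,\xi)-\log\rho(f_\xi(x)\mid\xi)$ is almost surely continuously differentiable, with gradient $\psi_\xi=\mathbb E[S(x;\theta)-S(x;\theta')\mid x]$. By item 2 this gradient is bounded in $L^2$ on the ball. The quotient $(\iota_{\xi+h}-\iota_\xi-h^\top\psi_\xi)/\|h\|$ is therefore bounded in $L^2$ and tends to zero almost surely as $h\to0$. Hence it tends to zero in $L^1$. ∎

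### 2.2. Moment conditions

When $f$ is differentiable in $\xi$ and $\rho$ is differentiable in $(y,\xi)$, put
$$v(x)=\partial_\xi f_\xi(x)\in\mathbb R^{t\times d},\qquad\sigma(\theta,y)=\nabla_y\log\rho(y\mid\theta,\xi),\qquad\zeta(\theta,y)=\partial_\xi\log\rho(y\mid\theta,\xi).$$
The chain rule gives
$$S(x;\theta')=\zeta(\theta',Y)+v(x)^\top\sigma(\theta',Y).\tag{2.2}$$
We use the following conditions.

- **$(W_u)$**, for $u>1$: $A_u<\infty$.
- **$(S_\infty)$**: $S_{\max}:=\sup_{x,\theta'}\|S(x;\theta')\|<\infty$.
- **$(S_p)$**, for $2\le p<\infty$: the above derivatives exist, and $v(x)\in L^a$ and $\sigma(\theta,Y)\in L^b$ for some $a,b\in(p,\infty]$ with $1/a+1/b<1/p$.

The assumptions of [8] are $(S_\infty)$ and $(W_u)$ with $u>2$. For finite $p$, condition $(S_p)$ involves only the simulated experiment and not the posterior. It implies
$$\nabla_\xi U(\xi)=\mathbb E\left[v(x)^\top\left(\sigma(\theta,Y)-\sigma(\theta',Y)\right)\right].\tag{2.3}$$
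Indeed, this integrand is integrable by Hölder's inequality. By (2.2) it differs from the integrand of (2.1) by $\zeta(\theta,Y)-\zeta(\theta',Y)$. That difference is then integrable, and it has mean zero by exchangeability. A cancellation of this kind is also noted in [16].

If $q$ depends on $x$ only through $Y$, then $Wq$ is the conditional density of $\theta$ given $Y$, so
$$A_u=\mathbb E\left[W(\theta)^{u-1}\right].\tag{2.4}$$
For $q=\pi_0$, Jensen's inequality gives $U(\xi)=\mathbb E\log W(\theta)\le(\log A_u)/(u-1)$.

**Example 2.2 (Logistic models).** Let $d=t=1$, let $\theta$ be uniform on an open set $\Theta\subset(0,1)$ of full measure, and let
$$f_\xi(\theta,\epsilon)=g(\theta)+\xi v(\theta)+\epsilon,\qquad\epsilon\sim\varphi(y)=\frac1{4\cosh^2(y/2)}.$$
We have $\varphi(y)\le e^{-|y|}$ and $\varphi'(y)/\varphi(y)=-\tanh(y/2)$. Hence $|\sigma|\le1$ and $S(x;\theta')=(v(\theta)-v(\theta'))\sigma(\theta',Y)$. Proposition 2.1 applies whenever $v\in L^2$ and $U(\xi)<\infty$. We always consider these models at $\xi=0$.

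## 3. Monte Carlo gradient estimation

### 3.1. Antithetic multilevel Monte Carlo

In this subsection $q$ may depend on $x$ arbitrarily. For $\ell\ge1$, draw $M_\ell=M_02^\ell$ samples from $q$ and split them into two halves. Let $Z_1,Z_2$ be the averages of $W$ over the halves, and let $B_1,B_2$ be the $W$-weighted averages of $S(x;\cdot)$. The correction variable of [8] is
$$\Delta\psi_\ell=\frac{B_1+B_2}2-\frac{Z_1B_1+Z_2B_2}{Z_1+Z_2}=\frac{(Z_2-Z_1)(B_1-B_2)}{2(Z_1+Z_2)}.\tag{3.1}$$
Their estimator selects level $\ell$ with probability $w_\ell$ and divides the correction by $w_\ell$. Finite variance and finite expected cost require
$$\sum_{\ell\ge1}\frac{\mathbb E\|\Delta\psi_\ell\|^2}{w_\ell}<\infty\qquad\text{and}\qquad\sum_{\ell\ge1}2^\ell w_\ell<\infty.\tag{3.2}$$

**Theorem 3.1.** *Let $u>1$.*

1. *Under $(S_\infty)$ and $(W_u)$ we have, with an absolute constant $C$,*
$$\mathbb E\|\Delta\psi_\ell\|^2\le C\,d\,S_{\max}^2A_{\min(u,3)}M_\ell^{-\beta},\qquad\beta=\min(u-1,2).$$
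2. *There are a logistic model and a density $q$ depending only on $Y$ such that $(S_\infty)$ and $(W_u)$ hold and $\mathbb E|\Delta\psi_\ell|^2\ge c\,\ell^{-2}2^{-(u-1)\ell}$ for some $c>0$ and all $\ell\ge2$. If $u<2$, no sequence $(w_\ell)$ satisfies (3.2) for this model.*

The proof is in Appendix A. Three moments thus give the rate $\beta=2$, for which [8] requires four. Item 2 shows that a different estimator is needed for $u<2$.

### 3.2. Unbiased estimation by truncated rejection sampling

From now on we make two assumptions on the implementation.

- The density $q=q(\cdot\mid Y,\xi)$ depends on $x$ only through $Y$.
- We can sample $\epsilon$ from its conditional law given $(\theta,Y)$ at unit cost.

The second holds for all three noise models in [8]. For additive or multiplicative noise, $\epsilon$ is an explicit function of $(\theta,Y)$. For their mixture, it is a Gaussian vector conditioned on a linear equation. See also Remark 3.4.

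Let $\omega(\theta')=\rho(Y\mid\theta',\xi)\pi_0(\theta')/q(\theta')$ be the unnormalized weight, which is computable.

**Algorithm 1** (with parameter $1<u\le2$).

1. Draw $x_0=(\theta_0,\epsilon_0)$ and set $Y=f_\xi(x_0)$.
2. Draw $V$ uniformly from $(0,1)$ and set $H=V\omega(\theta_0)$. Independently draw $R\in\{1,2,\dots,\infty\}$ with $\mathbb P[R\ge n]=n^{u-2}$.
3. Repeatedly draw $\theta'\sim q$ and accept it with probability $\min(1,\omega(\theta')/H)$. Let $\theta_1,\theta_2$ be the first two accepted values, and let $T$ be the number of proposals needed to obtain both. If $R$ proposals have not produced both, stop and return $\Psi=0$.
4. Draw $\epsilon_1$ given $(\theta_1,Y)$, set $x_1=(\theta_1,\epsilon_1)$, and return $\Psi=T^{2-u}G$, where
$$G=S(x_0;\theta_0)-S(x_0;\theta_2)-S(x_1;\theta_0)+S(x_1;\theta_2).\tag{3.3}$$

For the analysis we define $T$ and $G$ by the run without stopping, so that $\Psi=T^{2-u}G\,\mathbf 1_{\{T\le R\}}$. The cost is $\min(T,R)$ proposals plus a bounded number of other operations. When (2.2) applies, (3.3) factorizes:
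$$G=\left(v(x_0)-v(x_1)\right)^\top\left(\sigma(\theta_0,Y)-\sigma(\theta_2,Y)\right).\tag{3.4}$$

The level $H$ is usually not an upper bound on $\omega$, so $\theta_1$ and $\theta_2$ are not posterior samples. The resulting errors cancel exactly in the mean of (3.3). Put
$$\kappa=\frac1{(u-1)(1-1/p)},\qquad\text{so that}\qquad\kappa\le2\iff u\ge\frac32+\frac1{2(p-1)}.$$
We can now state our main result.

**Theorem 3.2.** *Let $1<u\le2$ and $2\le p\le\infty$, and assume $(S_p)$ and $(W_u)$. Then the $L^p$-norm $G_p$ of $\|G\|$ is finite. It is at most $4S_{\max}$ if $p=\infty$, and at most $C_{a,b,p}\|v\|_{L^a}\|\sigma\|_{L^b}$ otherwise. Moreover:*

1. *We have $\mathbb E[\Psi]=\nabla_\xi U(\xi)$ and $\mathbb E[\min(T,R)]\le4A_u/(u-1)$.*
2. *If $\kappa\le2$, then $\mathbb E\|\Psi\|^2\le G_p^2\,(4A_u)^{(2-u)/(u-1)}$.*
3. *If $\kappa>2$, the average of $M$ independent copies of $\Psi\mathbf 1_{\{T\le M\}}$ has expected cost $O(M)$ and root-mean-square error $O(M^{-1/\kappa})$. Accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-\kappa})$.*

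The proof is in Appendix B.

**Remark 3.3.** For a bounded score and $u=3/2$, we obtain $\mathbb E\|\Psi\|^2\le64S_{\max}^2A_{3/2}$ with at most $8A_{3/2}$ proposals on average. For a bounded score and $u=2$, there is no roulette and the unbiased estimator is itself bounded by $4S_{\max}$. The algorithm never uses the value of $A_u$.

**Remark 3.4.** Suppose that $q=\pi_0$ and that $(S_\infty)$ holds uniformly near $\xi$. Then Theorem 3.2 with $p=\infty$ remains true if $G$ is replaced by
$$G'=\left(S(x_0;\theta_0)-S(x_0;\theta_1)\right)\mathbf 1_{\{\omega(\theta_1)<H\}}.$$
This version needs no conditional sampling of the noise. It is justified at the end of Appendix B.

### 3.3. Optimality

Consider the logistic models with $q=\pi_0$. An *algorithm* is a measurable randomized procedure that adaptively chooses finitely many points $\theta\in\Theta$, receives $(g(\theta),v(\theta))$ at each, and returns a number. Its cost is the number of queries.

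One query reveals the whole function $(y,\xi)\mapsto\rho(y\mid\theta,\xi)$, and all other computation is free. The class therefore includes Algorithm 1, MLMC, Markov chain methods, adaptively built proposals and sample reuse.

**Theorem 3.5.** *Let $1<u<2$, $2\le p\le\infty$ and $0<\kappa'<\kappa$. There is a family of logistic models, all satisfying (2.1), $(S_p)$ and $(W_u)$, with the following property. No sequence of algorithms with outputs $X_n$ has, on every model of the family, expected cost $O(n)$ and*
$$\mathbb E|X_n-U'(0)|=O(n^{-1/\kappa'}),$$
*even if the implied constants may depend on the model.*

*In particular, if $\kappa>2$, no algorithm is unbiased with finite variance and finite expected cost on all logistic models that satisfy $(S_p)$ and $(W_u)$.*

The proof is in Appendix C. Thus the range in item 2 of Theorem 3.2 is exact, including its boundary, and the exponent in item 3 cannot be lowered.

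## 4. Examples

For $u<2$, condition $(W_u)$ follows from ordinary moments of the data. It suffices that $q$ is the prior or a defensive mixture [11] containing it.

**Proposition 4.1.** *Let $1<u<2$. Suppose that $q\ge c_0\pi_0$ for some $c_0>0$, that the likelihood is bounded by $\rho_{\max}$, and that $\mathbb E\|Y\|^k<\infty$ for some $k>t(u-1)/(2-u)$. Then $(W_u)$ holds.*

*Proof.* We have $W\le\rho_{\max}/(c_0\rho(Y\mid\xi))$, so (2.4) gives $A_u\le(\rho_{\max}/c_0)^{u-1}\int\rho(y\mid\xi)^{2-u}\,\mathrm dy$. By Hölder's inequality the integral is at most
$$\left(\mathbb E(1+\|Y\|)^k\right)^{2-u}\left(\int_{\mathbb R^t}(1+\|y\|)^{-k(2-u)/(u-1)}\,\mathrm dy\right)^{u-1}<\infty.\qquad∎$$

**Corollary 4.2.** *Let $Y_i=\mu_i(\theta,\xi)+\varsigma_i(\theta,\xi)\epsilon_i$, where the $\epsilon_i$ are independent standard normal and $\varsigma_i\ge\varsigma_{\min}>0$. Suppose that $\mu_i,\varsigma_i$ are continuously differentiable in $\xi$. Suppose also that they and their gradients are bounded on $\mathcal X$ by a function $E(\theta)$ with finite prior moments of all orders. If $q\ge c_0\pi_0$, then Algorithm 1 with any $u\in(3/2,2)$ is unbiased, and its variance and expected cost are bounded uniformly on $\mathcal X$.*

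*Proof.* The proof of Proposition 4.1 bounds $A_u$ uniformly in $\xi$. Applied with $q=\pi_0$, it also gives $U<\infty$. Each of $v$, $\sigma$ and $\zeta$ is at most $C(1+E(\theta))(1+\|\epsilon\|^2)$ in norm. Hence $(S_p)$ holds uniformly for every finite $p$, and we choose $p$ so large that $\kappa\le2$.

It remains to check Proposition 2.1. A normal density with standard deviation at least $\varsigma_{\min}$ has bounded partial derivatives in its argument, mean and standard deviation. This gives item 1, with dominating function $C(E(\theta)(1+\|\epsilon\|)+E(\theta'))$. Item 2 follows from (2.2), because $(\theta',Y)$ has the law of $(\theta,Y)$. ∎

### 4.1. Simple test case

Let $Y=\xi\theta+\epsilon$, with $\theta$ standard exponential, $\epsilon$ standard normal with density $\phi$, and $\xi$ in a bounded interval of positive numbers. Take $q=\pi_0$. The score is unbounded. Also
$$A_2=\int_{\mathbb R}\frac{\int_{-\infty}^y\phi(z)^2e^{z/\xi}\,\mathrm dz}{\int_{-\infty}^y\phi(z)e^{z/\xi}\,\mathrm dz}\,\mathrm dy=\infty,$$
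because the integrand has a positive limit as $y\to\infty$. Both assumptions of [8] fail, while Corollary 4.2 applies.

Here $G=\xi(\theta_0-\theta_1)(\theta_0-\theta_2)$. By (2.3) its mean is $\xi\,\mathbb E[\operatorname{Var}(\theta\mid Y)]$, in agreement with [10].

### 4.2. Pharmacokinetic model

The PK model of [8] has sampling times $\xi\in(0,24)^{15}$, a fixed dose $D$, and independent lognormal parameters $k_a,k_e,V_d$. Its observations have the law described in Corollary 4.2, with
$$\mu_i=\frac{Dk_a}{V_d}\cdot\frac{e^{-k_e\xi_i}-e^{-k_a\xi_i}}{k_a-k_e},\qquad\varsigma_i=\sqrt{0.01\mu_i^2+0.1}.$$
The mean value theorem, applied to $k\mapsto e^{-k\xi_i}$ and $k\mapsto ke^{-k\xi_i}$, gives $|\mu_i|\le24Dk_a/V_d$ and $\|\nabla_\xi\mu_i\|\le Dk_a/V_d$. Moreover $\|\nabla_\xi\varsigma_i\|\le0.1\|\nabla_\xi\mu_i\|$. Since $k_a/V_d$ is lognormal, Corollary 4.2 applies.

This model therefore has an unbiased gradient estimator with uniformly bounded variance and cost, including at the design where $\beta\approx0.80$ was observed. One may take for $q$ the prior, or its mixture with a Laplace approximation. That approximation must be computed from $Y$ alone, whereas the one in [8] also uses the simulated parameter.

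## 5. Conclusion

For importance distributions determined by the data, conditions $(S_p)$ and $(W_u)$ guarantee an unbiased gradient estimator with finite variance and cost exactly when $u\ge3/2+1/(2(p-1))$. Otherwise the optimal complexity exponent is $\kappa$. Passing below $u=2$ matters because the weight condition then follows from moments of the data.

The constants still depend on the quality of $q$ through $A_u$, and we have not studied numerical performance. For importance distributions that use the simulated parameter, our improvement is limited to Theorem 3.1.

## Appendix A. Proof of Theorem 3.1

We begin with a truncated moment bound. It is linear in $\mathbb E[W^u]$, which lets us average it over the outer sample.

**Lemma A.1.** *Let $W\ge0$ with $\mathbb E W=1$, let $|X|\le2W$, and let $\overline X$ be the average of $M$ independent copies of $X$. For $1<u\le3$ and an absolute constant $C$,*
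$$\mathbb E\min\left(1,|\overline X-\mathbb EX|^4\right)\le C\,\mathbb E[W^u]\,M^{1-u}.$$

*Proof.* Write $A=\mathbb E[W^u]$, $X'=X\mathbf 1_{\{W\le M\}}$ and $X''=X-X'$. We use the inequality $\min(1,|y+z|^4)\le16y^4+2|z|$. For the large values,
$$\mathbb E|\overline{X''}-\mathbb EX''|\le4\,\mathbb E[W\mathbf 1_{\{W>M\}}]\le4AM^{1-u}.$$
For the others, expanding the fourth power gives
$$\mathbb E|\overline{X'}-\mathbb EX'|^4\le16M^{-3}\,\mathbb E[X'^4]+3M^{-2}\left(\mathbb E[X'^2]\right)^2.$$
Here $\mathbb E[X'^4]\le16AM^{4-u}$. By the Cauchy–Schwarz inequality,
$$\left(\mathbb E[X'^2]\right)^2\le16\,\mathbb E[W]\,\mathbb E[W^3\mathbf 1_{\{W\le M\}}]\le16AM^{3-u}.\qquad∎$$

**The first assertion.** We may assume $u\le3$ and treat one coordinate, scaled so that $|S|\le1$. Condition on $x$, and put $M=M_\ell/2$ and $\mu=\mathbb E_q[WS]$. Let $N_i$ be the average of $W(S-\mu)$ over half $i$. Then $N_i$ has mean zero and $B_i=\mu+N_i/Z_i$. Set
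$$\delta=\max\left(|Z_1-1|,|Z_2-1|,|N_1|,|N_2|\right).$$

By (3.1) we always have $|\Delta\psi_\ell|\le1$. If $\delta\le1/2$, then $|Z_2-Z_1|\le2\delta$, $Z_1+Z_2\ge1$ and $|B_1-B_2|\le4\delta$, so $|\Delta\psi_\ell|\le4\delta^2$. In both cases
$$|\Delta\psi_\ell|^2\le16\min(1,\delta^4).$$
Lemma A.1, applied to the four averages, gives $\mathbb E[|\Delta\psi_\ell|^2\mid x]\le C\,\mathbb E[W^u\mid x]M^{1-u}$. Taking the expectation over $x$ and summing over coordinates proves the assertion.

**The second assertion.** Take the logistic model with $\Theta=(0,\tfrac12)\cup(\tfrac12,1)$ and $g=v=\mathbf 1_{(1/2,1)}$. Then $|S|\le1$. Choose disjoint intervals $E_\ell\subset[2,3]$ of length $\tfrac12\ell^{-2}2^{-(u-1)\ell}$ for $\ell\ge1$. For $Y\in E_\ell$, let $q$ be constant on each half of $\Theta$, with mass $1/M_\ell$ on the right half. For all other $Y$ let $q=\pi_0$, so that $W\le2$.

For $Y\in E_\ell$, the posterior mass of the right half lies in $[\tfrac12,1]$. With $M=M_\ell/2$, we thus have $M\le W\le2M$ on the right half and $W\le1$ on the left. Hence $\mathbb E_q[W^u]\le M_\ell^{u-1}$ on $E_\ell$, and $A_u<\infty$.

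Consider the event that $\theta<\tfrac12$, that $Y\in E_\ell$, and that exactly one inner sample exceeds $\tfrac12$, this sample being among the first $M$. Its probability is at least a constant times $\ell^{-2}2^{-(u-1)\ell}$. On this event $S=0$ on the left half and $S=\tanh((Y-1)/2)\ge\tanh\tfrac12$ on the right half. For $M\ge2$ it follows that
$$Z_2\le1,\qquad Z_2+\tfrac12\le Z_1\le3,\qquad B_2=0,\qquad B_1\ge\tfrac13\tanh\tfrac12.$$
By (3.1), $|\Delta\psi_\ell|\ge\frac1{48}\tanh\frac12$ on this event, which gives the lower bound.

Finally, the product of the two sums in (3.2) is at least $\sup_\ell2^\ell\,\mathbb E|\Delta\psi_\ell|^2$. This is infinite for $u<2$. ∎

## Appendix B. Proof of Theorem 3.2

The algorithm uses only ratios of weights, so in the analysis we may replace $\omega$ by $W$. Thus $H=VW(\theta_0)$. For convenience we also attach to $\theta_2$ a noise $\epsilon_2$, drawn given $(\theta_2,Y)$, and write $x_2=(\theta_2,\epsilon_2)$.

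Fix $Y$ and let $\Pi$ be the conditional law of $x$ given $Y$. Its $\theta$-marginal has density $Wq$. For $h>0$ define
$$m_h(x)=\min\left(1,\frac h{W(\theta)}\right),\qquad F(h)=\int m_h\,\mathrm d\Pi=\int\min(W,h)\,q\,\mathrm d\theta.$$
The function $F$ is positive, concave and Lipschitz, with $F(0+)=0$ and $F(\infty)=1$. A dot will denote differentiation in $h$. Conditionally on $Y$ we have two facts.

**(a)** The pair $(x_0,H)$ has density $\dot m_h(x)=\mathbf 1_{\{h<W(\theta)\}}/W(\theta)$ with respect to $\Pi\otimes\mathrm dh$. Hence $F$ is the distribution function of $H$, and $F(H)$ is uniform on $(0,1)$.

**(b)** Given $(x_0,H)$, each proposal is accepted with probability $F(H)/H>0$. An accepted value has density $q\min(W,H)/F(H)$. Hence $T<\infty$ almost surely, and $x_1,x_2$ are i.i.d. with density $m_H/F(H)$ with respect to $\Pi$.

**Lemma B.1.** *Let $\mathcal L$ denote conditional laws given $Y$. Then*
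$$\mathcal L(x_0,x_2)+\mathcal L(x_1,x_0)=\Pi\otimes\Pi+\mathcal L(x_1,x_2).\tag{B.1}$$
*Moreover, for measurable $\chi\ge0$ and $i=1,2$,*
$$\mathbb E[\chi(x_i)]=\mathbb E\left[\chi(x_0)\log\frac1{F(H)}\right].\tag{B.2}$$

*Proof.* By (a) and (b), the pairs $(x_0,x_2)$, $(x_1,x_0)$ and $(x_1,x_2)$ have the following densities at $(x,x')$ with respect to $\Pi\otimes\Pi$:
$$\int_0^\infty\frac{\dot m_h(x)m_h(x')}{F(h)}\,\mathrm dh,\qquad\int_0^\infty\frac{m_h(x)\dot m_h(x')}{F(h)}\,\mathrm dh,\qquad\int_0^\infty\frac{m_h(x)m_h(x')\dot F(h)}{F(h)^2}\,\mathrm dh.$$
The first plus the second minus the third is the integral of the derivative of the locally Lipschitz function
$$h\mapsto\frac{m_h(x)m_h(x')}{F(h)}.$$
This function tends to $1$ as $h\to\infty$. It tends to $0$ as $h\to0$, because its numerator is $O(h^2)$ and $F(h)\ge hF(1)$ for $h\le1$. This proves (B.1).

By Tonelli's theorem, the density of $x_i$ with respect to $\Pi$ is
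$$\int_0^\infty m_h(x)\frac{\dot F(h)}{F(h)}\,\mathrm dh=\int_0^\infty\dot m_h(x)\log\frac1{F(h)}\,\mathrm dh.$$
Together with (a), this gives (B.2). ∎

In the rest of this appendix we write $\alpha=u-1\in(0,1]$.

**Lemma B.2.** *We have $\mathbb E[T^\alpha]\le4A_u$.*

*Proof.* By (b), $\mathbb E[T\mid Y,H]=2H/F(H)$. Jensen's inequality gives $\mathbb E[T^\alpha]\le2^\alpha\,\mathbb E[(H/F(H))^\alpha]$.

By concavity, $h/F(h)$ is nondecreasing. Given $Y$, the events $\{F(H)<1/2\}$ and $\{F(H)\ge1/2\}$ are equally likely, and $H$ is larger on the second. Therefore
$$\mathbb E\left[\left(\frac H{F(H)}\right)^\alpha\right]\le2\,\mathbb E\left[\left(\frac H{F(H)}\right)^\alpha\mathbf 1_{\{F(H)\ge1/2\}}\right]\le2^{1+\alpha}\,\mathbb E[H^\alpha].$$
By (2.4), $\mathbb E[H^\alpha]=\mathbb E[V^\alpha]A_u=A_u/u$. Finally, $2^{2u-1}/u\le4$ for $1<u\le2$. ∎

**Moments and mean of $G$.** Suppose first that $p=\infty$. Then $\|G\|\le4S_{\max}$. Put $\Lambda(x,x')=S(x;\theta')$, which is bounded.

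Suppose next that $p<\infty$, and put $\Lambda(x,x')=v(x)^\top\sigma(\theta',Y)$. Choose $a'<a$ and $b'<b$ with $1/a'+1/b'\le1/p$. By (a), the variable $\log(1/F(H))$ is standard exponential and so has all moments. Hence (B.2) and Hölder's inequality give
$$\|v(x_i)\|_{L^{a'}}\le C\|v\|_{L^a},\qquad\|\sigma(\theta_i,Y)\|_{L^{b'}}\le C\|\sigma\|_{L^b},\qquad i=0,1,2,$$
where $C$ depends only on the exponents. With (3.4), another use of Hölder's inequality gives the bound on $G_p$. It also shows that $\Lambda$ is integrable under each of the four laws in (B.1), averaged over $Y$.

In both cases
$$G=\Lambda(x_0,x_0)-\left[\Lambda(x_0,x_2)+\Lambda(x_1,x_0)-\Lambda(x_1,x_2)\right].$$
By (B.1), the bracket has the same mean as $\Lambda(x,x')$ with $x,x'$ i.i.d. given $Y$. Thus (2.1) for $p=\infty$, and (2.3) for $p<\infty$, give $\mathbb E[G]=\nabla_\xi U(\xi)$.

**The first assertion.** The variable $R$ is independent of $(G,T)$, and $\mathbb P[R\ge n]=n^{\alpha-1}$. Hence $\mathbb E\|\Psi\|=\mathbb E\|G\|<\infty$ and $\mathbb E[\Psi]=\mathbb E[G]$. By Lemma B.2,
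$$\mathbb E[\min(T,R)]=\mathbb E\sum_{n=1}^Tn^{\alpha-1}\le\frac{\mathbb E[T^\alpha]}\alpha\le\frac{4A_u}{u-1}.$$

**The second assertion.** In the same way, $\mathbb E\|\Psi\|^2=\mathbb E[\|G\|^2T^{1-\alpha}]$. The condition $\kappa\le2$ is equivalent to $2/p+(1-\alpha)/\alpha\le1$. Hölder's inequality therefore gives
$$\mathbb E\|\Psi\|^2\le G_p^2\left(\mathbb E[T^\alpha]\right)^{(1-\alpha)/\alpha}\le G_p^2(4A_u)^{(2-u)/(u-1)}.$$

**The third assertion.** By the inequalities of Hölder and Markov, the bias of $\Psi\mathbf 1_{\{T\le M\}}$ is at most
$$\mathbb E\left[\|G\|\mathbf 1_{\{T>M\}}\right]\le G_p\left(4A_uM^{-\alpha}\right)^{1-1/p}=O(M^{-1/\kappa}).$$
We have $1-\alpha=(1-2/\kappa)+\alpha(1-2/p)$ and $1-2/\kappa>0$. The second moment is therefore at most
$$M^{1-2/\kappa}\,\mathbb E\left[\|G\|^2T^{\alpha(1-2/p)}\right]\le M^{1-2/\kappa}G_p^2(4A_u)^{1-2/p}.$$
The average of $M$ copies thus has mean squared error $O(M^{-2/\kappa})$. Its expected cost is $O(M)$ by the first assertion. ∎

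**Proof of Remark 3.4.** The three assertions used only the mean and the $L^p$-norm of $G$. Since $\|G'\|\le2S_{\max}$, it suffices to show that $\mathbb E[G']=\nabla_\xi U$. For fixed $(x_0,V)$, regard
$$L=\int\min\left(\frac{\rho(f_\xi(x_0)\mid\theta',\xi)}{\rho(f_\xi(x_0)\mid\theta_0,\xi)},V\right)\pi_0(\theta')\,\mathrm d\theta'=\frac{F(H)}{W(\theta_0)}$$
as a function of the design. By (a), $U=-1-\mathbb E\log L$ at every design near $\xi$.

The function $\log L$ is Lipschitz near $\xi$, uniformly in $(x_0,V)$. For almost every $V$, the two arguments of the minimum agree at $\xi$ only on a $\pi_0$-null set. Hence $\log L$ is almost surely differentiable at $\xi$, and by (b) its gradient is $-\mathbb E[G'\mid x_0,V]$. Dominated convergence finishes the proof. ∎

## Appendix C. Proof of Theorem 3.5

We build a random model from infinitely many blocks, each hiding one bit. An accurate estimate of $U'(0)$ would reveal a bit that the queries cannot detect.

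**Parameters.** Put $\alpha=u-1$. Choose $a\in(p,\infty)$, or $a=\infty$ if $p=\infty$, and $\delta\in(0,1)$ such that
$$\frac{1-\delta}{\kappa'}>\alpha\left(1-\frac1a\right).\tag{C.1}$$
This is possible because $\kappa'<\kappa$. Fix an integer $r>1/\delta$. For $j\ge1$ put
$$K_j=K_02^{j^2},\qquad J_j=\lceil K_j^{1-\alpha}\rceil,\qquad v_j=K_j^{\alpha/a},\qquad\Delta_j=\frac{2^{-j}v_jJ_j}{K_j}.$$
The integer $K_0$ is chosen so large that $(r+1)J_j\le K_j$ for all $j$. Note that $\Delta_j=K_j^{-\alpha(1-1/a)+o(1)}$.

Let $\mathcal E(D)=2(D+2)e^{-D/2}$, and choose increasing numbers $D_j>0$ with
$$\mathcal E(D_j)\sum_{i\le j}v_iJ_i\le\frac{4^{-j}}{K_j}.\tag{C.2}$$
Fix points $z_{j,k}$ for $j\ge1$ and $0\le k\le J_j$, placing them successively on the real line. We require that the intervals $[z_{i,k'},z_{i,k'}+1]$ and $[z_{j,k},z_{j,k}+1]$ be at least $D_{\max(i,j)}$ apart whenever $(i,k')\ne(j,k)$.

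**The family.** *Block* $j$ is the interval $(2^{-j},2^{1-j})$. Cut it into $K_j^3$ equal open subintervals, and let $\Theta$ be the union of the subintervals of all blocks. A configuration of block $j$ consists of

- integers $\lambda_1,\dots,\lambda_{J_j}\in\{0,\dots,r\}$, and
- a partition of its subintervals into $K_j$ labelled *boxes* of $K_j^2$ subintervals each.

For $1\le k\le J_j$, *cell* $k$ consists of the $r+1$ boxes with labels $(k-1)(r+1)+1,\dots,k(r+1)$. We set
$$(g,v)=\begin{cases}(z_{j,k}+1,\;v_j)&\text{on the first box of cell }k,\\(z_{j,k},\;0)&\text{on the next }\lambda_k\text{ boxes of cell }k,\\(z_{j,0},\;0)&\text{on all remaining boxes of block }j.\end{cases}$$
The family consists of all choices of one configuration for each block.

We check the conditions. If $a=\infty$, then $0\le v\le1$, so $(S_\infty)$ holds. Otherwise $\mathbb E[v^a]=\sum_j2^{-j}J_jK_j^{\alpha-1}\le2$, so $(S_p)$ holds with $b=\infty$.

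If a value of $g$ has prior mass $m$, then $W\le1/m$ wherever $g$ takes that value. Block $j$ contributes one value of mass at most $2^{-j}$ and at most $2J_j$ values of mass at most $r2^{-j}/K_j$. By (2.4),
$$A_u\le\sum_{\text{values of }g}m^{1-\alpha}\le(1+4r)\sum_j2^{-j(1-\alpha)}<\infty.$$
Thus $(W_u)$ holds and $U(0)<\infty$. By Example 2.2, (2.1) holds. Since $v\in L^a$ with $a>2$ and $\sigma$ is bounded, so does (2.3).

**The contribution of one block.** Write $\rho$ for the marginal density of $Y$, a mixture of translates of $\varphi$. Put $\varphi_{j,k}(y)=\varphi(y-z_{j,k}-1)$. Formula (2.3) becomes the absolutely convergent series
$$U'(0)=\sum_{j\ge1}\sum_{k=1}^{J_j}\frac{2^{-j}v_j}{K_j}\int\varphi_{j,k}\left(\frac{\varphi_{j,k}'}{\varphi_{j,k}}-\frac{\rho'}\rho\right)\mathrm dy.\tag{C.3}$$

Suppose $\rho=\rho_1+\rho_2$, where $\rho_2$ consists of mixture components centred at least $D$ away from $z_{j,k}+1$. Since $|\rho_i'|\le\rho_i$, we have $|\rho'/\rho-\rho_1'/\rho_1|\le2\rho_2/\rho$. Also $2^{-j}K_j^{-1}\varphi_{j,k}\le\rho$. Replacing $\rho$ by $\rho_1$ therefore changes term $(j,k)$ of (C.3) by at most
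$$2v_j\int\min(\varphi_{j,k},\rho_2)\,\mathrm dy\le v_j\,\mathcal E(D).$$
For the last inequality, use $\rho_2\le e^{-D/2}$ within distance $D/2$ of $z_{j,k}+1$, and $\varphi(y)\le e^{-|y|}$ elsewhere.

Now fix $j$. In each term of block $j$, keep only the components centred at $z_{j,k}$ and $z_{j,k}+1$. In all other terms, remove the components of block $j$. Call the sum of these other terms $\Gamma_j$; it depends only on the blocks other than $j$. By (C.2), the total change is at most $\sum_{i\ge j}4^{-i}/K_i\le2^{1-j}\Delta_j$. We obtain
$$\left|\frac{U'(0)-\Gamma_j}{\Delta_j}-\frac1{J_j}\sum_{k=1}^{J_j}\Phi(\lambda_k)\right|\le2^{1-j},\tag{C.4}$$
where, with $\tau(y)=\varphi(y-1)/\varphi(y)$,
$$\Phi(\lambda)=\int\varphi(y-1)\left(\tanh\frac y2-\tanh\frac{y-1}2\right)\frac\lambda{\lambda+\tau(y)}\,\mathrm dy.$$

**A random model.** Let $\nu_0$ and $\nu_1$ be the binomial law with parameters $(r,1/2)$, conditioned to be even and odd respectively. Then
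$$\nu_0(\lambda)-\nu_1(\lambda)=2^{1-r}(-1)^\lambda\binom r\lambda.$$
The two laws therefore give the same mean to every polynomial of degree less than $r$. On the other hand, partial fractions give
$$\sum_{\lambda=0}^r(-1)^\lambda\binom r\lambda\frac\lambda{\lambda+\tau}=-\frac{r!}{(\tau+1)\cdots(\tau+r)}<0\qquad(\tau>0).$$
Hence the means $\overline\Phi_i=\sum_\lambda\nu_i(\lambda)\Phi(\lambda)$ satisfy $\overline\Phi_0<\overline\Phi_1$.

Choose the blocks independently as follows. For block $j$, draw a fair bit $\eta_j$ and draw the $\lambda_k$ i.i.d. from $\nu_{\eta_j}$. Draw the partition independently and uniformly.

**The bits are hidden.** Let $n_j=\lfloor K_j^{1-\delta}\rfloor$ and $Q_j=jn_j$. We claim that a procedure which knows all blocks other than $j$, and makes at most $Q_j$ queries, guesses $\eta_j$ correctly with probability at most $1/2+o(1)$.

We may assume that it queries exactly $Q_j$ distinct subintervals of block $j$. However these are chosen, their box labels are successive draws without replacement from an urn with $K_j^2$ copies of each label, independent of $\eta_j$ and the $\lambda_k$. Drawing with replacement instead changes the joint law by at most $Q_j^2/K_j^3=o(1)$ in total variation.

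With each answer we also reveal the cell of the box, if it has one. The sequence of cells is independent of $\eta_j$ and the $\lambda_k$. The probability that some cell occurs $r$ or more times is at most
$$J_j\left(\frac{(r+1)Q_j}{K_j}\right)^r\le\left((r+1)j\right)^rK_j^{1-\delta r}=o(1).$$

Fix a sequence of cells in which this does not happen. Given $\lambda_k$, the draws from cell $k$ independently give the three possible answers with probabilities
$$\frac1{r+1},\qquad\frac{\lambda_k}{r+1},\qquad\frac{r-\lambda_k}{r+1}.$$
The probability of any pattern of answers from that cell is thus a polynomial in $\lambda_k$ of degree less than $r$. Its mean is the same under $\nu_0$ and $\nu_1$. The cells are independent given $\eta_j$, so the answers have the same law for both values of $\eta_j$. This proves the claim.

**The contradiction.** Suppose that a sequence $X_n$ as in the theorem exists. For each fixed model, Markov's inequality shows that, with probability tending to one, $X_{n_j}$ uses at most $Q_j$ queries and
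$$|X_{n_j}-U'(0)|\le j\,n_j^{-1/\kappa'}.$$
By dominated convergence the same holds for the random model. By (C.1), the right-hand side is $o(\Delta_j)$.

Since $\Phi$ is bounded and $J_j\to\infty$, (C.4) and Chebyshev's inequality give
$$\frac{X_{n_j}-\Gamma_j}{\Delta_j}-\overline\Phi_{\eta_j}\longrightarrow0\quad\text{in probability}.$$
Run the algorithm for $X_{n_j}$ for at most $Q_j$ queries, and compare $(X_{n_j}-\Gamma_j)/\Delta_j$ with $(\overline\Phi_0+\overline\Phi_1)/2$. This identifies $\eta_j$ with probability tending to one, which contradicts the claim.

For the last statement of the theorem, take $\kappa'=2$. If an unbiased algorithm had finite variance and finite expected cost on every model, the average of $n$ independent runs would have expected cost $O(n)$ and error $O(n^{-1/2})$. We have just shown that this is impossible. ∎
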